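\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bR{\mathbb R}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cZ{\mathcal Z}
\def\y{\mathbf y}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On cumulants of sample covariance matrices from unit tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted sums of $m\sim cn^k$ independent projections onto $k$-fold tensor products of $n$-dimensional vectors, whose entries are i.i.d., centered and of constant modulus. For weights with bounded empirical moments, we compute the mean and every joint cumulant of the unnormalized traces of powers with error $O((15/n)^k)$, uniformly in $n\ge2$ and $k\ge1$. The formulas hold for all isotropic unit vectors in $\bC^N$ with error $O(N^2\bE|Y_1^*Y_2|^6)$, and this order is attained. For unit weights, $n\ge16$ and $n^k\to\infty$, the standardized Chebyshev statistics of degrees $j\ge2$ converge to independent Gaussian variables, and the statistic of degree $j$ has bounded variance exactly when $k=O(n^{j-2})$. For unit weights and $k\to\infty$, we also find the first correction to the Mar\v{c}enko-Pastur law for Schwartz test functions. Here $n$ may stay fixed, apart from one degenerate case with $n=2$.
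\end{abstract}

\section{Introduction}

Fix a centered complex random variable $\xi$ with $|\xi|=1$, and put $\varrho=|\bE\xi^2|^2$. For $n\ge2$, form $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$ from independent copies of $\xi$. Let $Y_1,Y_2,\ldots$ be independent, each being a tensor product of $k$ independent copies of $\y$. With $N=n^k$ and real weights $\tau_\alpha$, our object is the $N\times N$ matrix
\begin{align}\label{eq-model}
M=\sum_{\alpha=1}^m\tau_\alpha P_\alpha,\qquad P_\alpha=Y_\alpha Y_\alpha^*.
\end{align}
We call this the \emph{tensor model}. Its usual limiting setting is
\begin{align}\label{eq-setting}
c_N:=\frac mN\to c\in(0,\infty),\qquad \frac1m\sum_{\alpha=1}^m\tau_\alpha^q\ \text{ has a finite limit for every }q\ge1.
\end{align}

For $k=1$, the limiting spectral distribution goes back to \cite{MP}. When $\tau_\alpha\equiv1$ it is the Mar\v{c}enko-Pastur law $\mu_c$. Tensor products were introduced in \cite{AHH}, with $k$ fixed and with motivation from quantum information theory. The ranges $k=o(n)$ and $k=O(n)$ were treated in \cite{Lytova} and \cite{CYY}. Yuan \cite[Theorems 1.1 and 1.2]{Yuan} proved that, for entries of modulus one, $N^{-1}\Tr M^p$ has the classical limit whenever $n,k\to\infty$, and left the case of fixed $n$ open. Another proof of the convergence of the spectral distribution is due to Yaskov \cite{Yaskov}. The recent paper \cite{Yuan26} gives first-order moment asymptotics for entries of non-constant modulus, again for $n,k\to\infty$. These are laws of large numbers. For the unnormalized trace $\bE\Tr M^p$, the argument of \cite{Yuan} leaves an error $O(C_p^k)$.

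Less is known about the next order. For $k=1$, the central limit theorem of \cite{BS} gives a bias and a variance of order one, and Chebyshev polynomials diagonalize the covariance of Wishart matrices \cite{KMS}. Gaussian limits for certain vectors with dependent coordinates are obtained in \cite{YZ}. For $k=2$, Lytova \cite{Lytova} proved a central limit theorem at the scale $\sqrt n$, whose variance vanishes for vectors uniform on the sphere. For these vectors and $k=2$, resolvent traces were shown to be asymptotically Gaussian in \cite{DK}.

In this paper we replace the limit in \cite[Theorem 1.1]{Yuan} by an expansion of $\bE\Tr M^p$, and of all joint cumulants of such traces, with additive error $O((15/n)^k)$. For $n\ge16$ the error is exponentially small in $k$, while the bias and the variance can be exponentially large. The expansion only needs the $Y_\alpha$ to be i.i.d.\ \emph{isotropic unit vectors} in $\bC^N$, $N\ge2$, which means that $\|Y_1\|=1$ and $\bE P_1=I/N$. For such vectors, set
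\[
K=N^2\bE|Y_1^*Y_2|^4,\qquad L=N^2\bE|Y_1^*Y_2|^6,
\]
and define operators on $N\times N$ matrices and on $\bC^N\otimes\bC^N$ by
\[
\Phi(A)=N\bE[P_1AP_1],\qquad \Psi=N\bE[P_1\otimes P_1].
\]
We write $\phi_j=\Tr\Phi^j$ and $\psi_j=\Tr\Psi^j$, so that $\phi_2=\psi_2=K$. The restriction of $\Phi$ to traceless matrices is denoted by $\Phi_0$. Since $\Phi(I)=I$, we have $\Tr\Phi_0^j=\phi_j-1$. In the tensor model (see Section \ref{sec-cor1}),
\begin{align}
K&=\gamma^k,\qquad \gamma=2+\varrho^2-\frac{1+\varrho^2}{n}\in[3/2,3),\qquad L\le(15/n)^k,\label{eq-KL}\\
\phi_j&=\Big(1+\binom n2\frac{(1+\varrho)^j+(1-\varrho)^j}{n^j}\Big)^k,\label{eq-phi}\\
\psi_j&=\Big(\binom n2\frac{2^j}{n^j}+\Big(\varrho+\frac{1-\varrho}n\Big)^j+(n-1)\frac{(1-\varrho)^j}{n^j}\Big)^k.\label{eq-psi}
\end{align}

The weights enter through the formal power series determined by
\begin{align}\label{eq-series}
u_\alpha(t)=\frac{t\tau_\alpha h(t)}{1-t\tau_\alpha h(t)},\quad h(t)=1+\frac1N\sum_\alpha u_\alpha(t),\quad \theta(t_1,t_2)=\frac1N\sum_\alpha u_\alpha(t_1)u_\alpha(t_2).
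\end{align}
Write $h(t)=1+\sum_{p\ge1}\beta_pt^p$. By the free moment-cumulant relation \cite{NS}, $\beta_p$ is the sum over non-crossing partitions $\pi$ of $\{1,\ldots,p\}$ of $\prod_{B\in\pi}(N^{-1}\sum_\alpha\tau_\alpha^{|B|})$. Its limit under \eqref{eq-setting} is the limit in \cite[Theorem 1.1]{Yuan}. With $\theta_{ij}=\theta(t_i,t_j)$, define
\begin{align*}
\Lambda_1&=N\sum_{p\ge1}\frac{\beta_p}pt_1^p-\frac{\theta_{11}}2+\frac{K-2}4\theta_{11}^2+\sum_{j\ge3}\Big(\frac{\phi_j-1}2+\frac{\psi_j}{2j}\Big)\theta_{11}^j,\\
\Lambda_r&=\frac12\Big(\sum_{\sigma}\prod_{i=1}^r\theta_{i\sigma(i)}\Big)\Tr\prod_{i=1}^r\frac{\Phi_0}{1-\theta_{ii}\Phi_0}+\mathbf 1_{r=2}\sum_{j\ge3}\frac{\phi_j+\psi_j}j\theta_{12}^j,\qquad r\ge2,
\end{align*}
where $\sigma$ runs over the permutations of $\{1,\ldots,r\}$ with a single cycle. We denote joint cumulants by $\kappa_r$, so that $\kappa_1=\bE$, and the coefficient of $t^p$ by $[t^p]$. Our main result is the following.

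\begin{theorem}\label{Thm-main}
Let $M$ be given by \eqref{eq-model} with i.i.d.\ isotropic unit vectors. For all $r\ge1$ and $p_1,\ldots,p_r\ge1$,
\begin{align}\label{eq-main}
\Big|\kappa_r\big(\Tr M^{p_1},\ldots,\Tr M^{p_r}\big)-p_1\cdots p_r\,[t_1^{p_1}\cdots t_r^{p_r}]\Lambda_r\Big|\le CL.
\end{align}
The constant $C$ depends only on $p=\sum_ip_i$ and on an upper bound for $\max_{1\le q\le p}N^{-1}\sum_\alpha|\tau_\alpha|^q$.
\end{theorem}

The order of the error cannot be improved. For $\bE\Tr M^6$ with unit weights, the error is asymptotic to $c^2L$ whenever $c_N\to c>0$ and $K\to\infty$; see Remark \ref{Rem-sharp}. In the tensor model under \eqref{eq-setting}, the theorem gives $N^{-1}\bE\Tr M^p=\beta_p+O((\gamma/n)^k)$ and $\Var\Tr M^p=O(\gamma^k)$. These two bounds already imply \cite[Theorems 1.1 and 1.2]{Yuan}.

For unit weights, the series $\Lambda_r$ are the cumulants of an explicit random variable. For a test function $f$, let
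\begin{align*}
\cN(f)&=\Tr f(M)-N\int f\,d\mu_{c_N},\qquad a_j(f)=\frac1\pi\int_0^\pi f(1+c_N+2\sqrt{c_N}\cos\vartheta)\cos(j\vartheta)\,d\vartheta,\\
b(f)&=-a_2(f)+(K-2)a_4(f)+\sum_{j\ge3}\big(j(\phi_j-1)+\psi_j\big)a_{2j}(f).
\end{align*}
Let $\lambda_i$ be the eigenvalues of $\Phi_0$, let $g_j,\tilde g_i$ be independent real standard Gaussian variables, and put
\[
\cZ(f)=b(f)+\sum_{j\ge3}a_j(f)\sqrt{j(\phi_j+\psi_j)}\,g_j+\sum_i\Big(\sum_{l\ge1}l\,a_{2l}(f)\lambda_i^l\Big)(\tilde g_i^2-1).
\]

\begin{theorem}\label{Thm-main2}
Consider i.i.d.\ isotropic unit vectors, with $\tau_\alpha\equiv1$ and $c_N\le C_0$. Let $f_1,\ldots,f_r$ be entire functions of exponential type, say $|f_i^{(p)}(0)|\le A^{p+1}$ for all $p\ge0$. Then
\[
\big|\kappa_r(\cN(f_1),\ldots,\cN(f_r))-\kappa_r(\cZ(f_1),\ldots,\cZ(f_r))\big|\le C(r,A,C_0)\,L.
\]
\end{theorem}

Since the error is additive, it resolves fluctuations far below the leading scale $\sqrt K$. Let $\Gamma_j$ be the Chebyshev polynomial given by $\Gamma_j(1+c_N+2\sqrt{c_N}\cos\vartheta)=2\cos j\vartheta$, and for $j\ge2$ put
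\[
\sigma_j^2=\mathbf 1_{j\ge3}\,j(\phi_j+\psi_j)+\mathbf 1_{j\text{ even}}\,\frac{j^2}2(\phi_j-1).
\]

\begin{corollary}\label{Coro1}
In the tensor model, let $\tau_\alpha\equiv1$ and $c_N\to c\in(0,\infty)$. Let $n\ge16$ and $k\ge1$ vary in any way with $n^k\to\infty$. Then for each $j\ge2$,
\[
\bE\cN(\Gamma_j)=b(\Gamma_j)+O((15/n)^k),\qquad\Var\cN(\Gamma_j)=\sigma_j^2+O((15/n)^k),
\]
and the variance is bounded if and only if $k=O(n^{j-2})$. The variables $(\cN(\Gamma_j)-b(\Gamma_j))/\sigma_j$, $j\ge2$, converge in finite-dimensional distributions to independent standard Gaussian variables.
\end{corollary}

Thus the growth of $k$, which leaves the limiting spectral distribution unchanged, produces a transition in the fluctuations at each of the scales $k\asymp1,n,n^2,\ldots$. The next corollary gives the leading correction to the limit, and it allows $n$ to be fixed.

\begin{corollary}\label{Coro2}
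In the tensor model, assume \eqref{eq-setting} and $k\to\infty$. Let $n\ge2$ be fixed or vary arbitrarily, with $n\ge3$ if $\varrho=1$.
\begin{enumerate}
\item Let $\theta_\infty$ be the coefficientwise limit of $\theta$. For each $p\ge1$,
\[
(n/\gamma)^k\big(N^{-1}\Tr M^p-\beta_p\big)\to\frac p4[t^p]\theta_\infty(t,t)^2\quad\text{in }L^2.
\]
The variables $\gamma^{-k/2}(\Tr M^p-\bE\Tr M^p)$ converge jointly in law to centered Gaussian variables with covariances $\frac{pq}2[t_1^pt_2^q]\theta_\infty(t_1,t_2)^2$.
\item Let $\tau_\alpha\equiv1$, let $f$ be a real Schwartz function, and let $a_j^\infty(f)=\lim a_j(f)$. Then $\gamma^{-k}\cN(f)\to a_4^\infty(f)$ in $L^2$, and $\gamma^{-k/2}(\cN(f)-\bE\cN(f))$ converges in law to a centered Gaussian variable of variance $2a_2^\infty(f)^2$.
\end{enumerate}
\end{corollary}

The exception is necessary. If $n=2$ and $\varrho=1$, then up to a phase $\y$ is one of two orthogonal vectors, and for unit weights the eigenvalues of $M$ count balls in bins. We do not treat entries of non-constant modulus, and for general Schwartz functions we prove only the leading-order statement above.

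The proof is a moment computation with graphs. Its main ingredient is Theorem \ref{Thm-graph}: once loops and vertices of degree two are removed, every connected graph other than a point or a doubled cycle has weight at most $L$, whatever its size. The two removal rules appear in \cite{AHH}, where the words $1212$, $123213,\ldots$ are singled out as the first correction for spherical vectors with $k$ fixed. Other borrowed tools are credited where they are used.

Section \ref{sec-graph} contains the graph estimates. Theorems \ref{Thm-main} and \ref{Thm-main2} are proved in Sections \ref{sec-thm1} and \ref{sec-thm2}, and the two corollaries in Sections \ref{sec-cor1} and \ref{sec-cor2}.

\section{Graph combinatorics}\label{sec-graph}

In this section, the $Y_\alpha$ are arbitrary i.i.d.\ isotropic unit vectors.

\subsection{Preliminaries}

Let $\nu$ be $N$ times the law of $Y_1$, so that $\int xx^*\,d\nu(x)=I$. We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm of a matrix or tensor. We have
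\[
0\le\langle A,\Phi A\rangle=\int|x^*Ax|^2d\nu\le\int\|Ax\|^2d\nu=\|A\|_2^2,\qquad 0\le\Psi\le N\bE[P_1\otimes I]=I.
\]
Hence $\Phi$ and $\Psi$ are positive semidefinite contractions, and $\phi_j,\psi_j$ are non-increasing in $j$, with $\phi_1=N$. The Cauchy-Schwarz inequality gives $K\ge1$ and $K^2\le NL$. Therefore
\begin{align}\label{eq-basic}
\frac1N\le\frac KN\le\frac{K^2}N\le L\le K\le N.
\end{align}

A \emph{graph} $G=(V,E)$ is a finite directed multigraph, with loops allowed, in which each vertex has equal in-degree and out-degree. The \emph{degree} is their sum. Connectivity ignores orientation. The \emph{weight} of $G$ is
\[
W(G)=\int\prod_{(a,b)\in E}x_a^*x_b\ \prod_{a\in V}d\nu(x_a).
\]
It is multiplicative over components. A word $\alpha=(\alpha_1,\ldots,\alpha_\ell)$ defines a graph on its letters, with edges $\alpha_i\to\alpha_{i+1}$ and $\alpha_{\ell+1}=\alpha_1$. The graph $G$ of a family of words consists of all their edges. The expectation of the product of the traces $\Tr(P_{\alpha_1}\cdots P_{\alpha_\ell})$ over the family is then $N^{-|V|}W(G)$.

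We start with a crude estimate, in the spirit of the bounds for graph sums in \cite{MS}.

\begin{lemma}\label{Lem-crude}
If $G$ is connected, then $|W(G)|\le N$.
\end{lemma}

\begin{proof}
An Euler tour writes $W(G)$ as $\Tr A$, where $A$ is the integral of an ordered product of projections $x_ax_a^*$. A variable that occurs once integrates to $I$ and can be dropped. Apply the other factors to a vector from right to left, and integrate each variable at its last use. The first use is the map $v\mapsto(x\mapsto xx^*v)$, an isometry from $\bC^N$ into $L^2(\nu;\bC^N)$. An intermediate use is a projection, and the last use is the adjoint of the isometry. These maps remain contractions when tensored with the identity in the other variables. Hence $\|A\|\le1$.
\end{proof}

Two moves preserve the weight and connectivity. One deletes a loop. The other replaces $a\to v\to b$ by $a\to b$ and deletes $v$, when $v$ has degree two and carries no loop.

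\begin{definition}
A connected graph is \emph{trivial} if the moves can bring it to one vertex. It is \emph{reduced} if it has no loops and all degrees are at least four. A \emph{necklace} is a reduced graph in which all degrees equal four and any two vertices are joined by an even number of edges.
\end{definition}

A trivial graph has weight $N$. Every other connected graph can be brought to a reduced one. A necklace is a cycle on $j\ge2$ vertices with each edge doubled. For $j=2$ its weight is $K$. For $j\ge3$, either each pair of edges has opposite orientations, or all edges run in the same direction around the cycle. The weights are $\phi_j$ and $\psi_j$, respectively.

\begin{lemma}\label{Lem-trivial}
A trivial graph without loops on $v\ge2$ vertices has at most $2(v-1)$ edges, and has at least two vertices of degree two. If it has $2(v-1)$ edges, then it is a tree with every edge doubled.
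\end{lemma}

\begin{proof}
The inverse moves add a loop or subdivide an edge. So the graph consists of directed cycles attached to one another in a tree-like way. Their lengths $\ell_i\ge2$ satisfy $\sum_i(\ell_i-1)=v-1$. Thus $\sum_i\ell_i\le2(v-1)$, with equality only if every $\ell_i=2$. Finally, $\sum_a(4-\deg a)\ge4$, and all degrees are even and positive.
\end{proof}

\subsection{Reduced graphs}

\begin{theorem}\label{Thm-graph}
If $G$ is reduced and is not a necklace, then $|W(G)|\le L$.
\end{theorem}

Equality holds for the word $121212$. It follows from the theorem that every connected non-trivial graph has weight at most $K$ in modulus.

\begin{proof}
Let $\omega$ be the supremum of $|W(G)|$ over all reduced graphs that are not necklaces. By the example above and Lemma \ref{Lem-crude}, $L\le\omega\le N$. It suffices to prove that each such graph satisfies
\begin{align}\label{eq-goal}
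|W(G)|\le L^{1/4}\omega^{3/4}.
\end{align}

For a non-empty proper subset $A\subset V$, let $\partial A$ be the set of edges with exactly one end in $A$. Its size is even and positive. Define
\[
T_A=\int\prod_{(a,b)\in E,\ a,b\in A}x_a^*x_b\ \bigotimes_{e\in\partial A}x_e^\#\ \prod_{a\in A}d\nu(x_a),
\]
where $x_e^\#=x_a$ if $e$ enters $a\in A$, and $x_e^\#=\bar x_a$ if $e$ leaves $a\in A$. The weight is the contraction of $T_A$ with $T_{V\setminus A}$, so
\begin{align}\label{eq-cut}
|W(G)|\le\|T_A\|_2\|T_{V\setminus A}\|_2.
\end{align}
Moreover, $\|T_A\|_2^2=W(G_A)$ for the following graph $G_A$. Take the subgraph induced on $A$ and a copy with reversed edges, and for each edge of $\partial A$ join its end in $A$ to the copy of that end. If $A$ is connected, then $G_A$ is reduced. A connected proper set of vertices in a necklace has exactly four boundary edges. Therefore
\begin{align}\label{eq-double}
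\|T_A\|_2^2\le\omega\qquad\text{if $A$ is connected and }|\partial A|\ne4.
\end{align}
We also need Bessel's inequality. The coordinates of $x$ are orthonormal in $L^2(\nu)$, so for either choice of each conjugation,
\begin{align}\label{eq-bessel}
\Big\|\iint\chi(x,y)\,x^\#\otimes y^\#\,d\nu(x)d\nu(y)\Big\|_2^2\le L\qquad\text{if }|\chi(x,y)|=|x^*y|^3.
\end{align}
A \emph{cut vertex} is a vertex whose removal disconnects $G$. We distinguish three cases.

\medskip\noindent{\bf Case 1.} Some non-cut vertex $a$ has degree at least six.

Then $\|T_{\{a\}}\|_2^2\le\iint|x^*y|^{\deg a}d\nu d\nu\le L$, and \eqref{eq-double} applies to $V\setminus\{a\}$. Hence $|W(G)|\le\sqrt{L\omega}$, which implies \eqref{eq-goal}.

\medskip\noindent{\bf Case 2.} Two non-cut vertices $a,b$ of degree four are joined by an odd number of edges.

The set $A=\{a,b\}$ has two or six boundary edges.

\noindent{\bf Case 2(a).} Suppose that $V\setminus A$ is connected. The graph $G_A$ is a ring of four vertices with edge multiplicities $3,1,3,1$. Cutting its two single edges, we obtain $\|T_A\|_2^2=W(G_A)\le L$ from \eqref{eq-cut} and \eqref{eq-bessel}. By \eqref{eq-double}, again $|W(G)|\le\sqrt{L\omega}$.

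\noindent{\bf Case 2(b).} Suppose that $V\setminus A$ is disconnected. Each of its components is joined to both $a$ and $b$, as neither is a cut vertex. The boundaries of the components have even sizes with sum at most six. Hence some component $U$ has exactly two boundary edges, one at $a$ and one at $b$. By \eqref{eq-double}, $\|T_U\|_2^2\le\omega$.

Put $D=V\setminus U$. The set $D\setminus\{a\}$ is connected, because $G-a$ is connected and $U$ is attached to the rest of $G-a$ by a single edge. As an $N\times N$ matrix, $T_D=A_1A_2$. Here $A_1$ is $T_{\{a\}}$, viewed as an $N\times N^3$ matrix, and $A_2$ is $T_{D\setminus\{a\}}$, viewed as an $N^3\times N$ matrix. Thus
\[
\|T_D\|_2^2=\Tr(A_1^*A_1A_2A_2^*)\le\|A_1A_1^*\|_2\,\|A_2^*A_2\|_2.
\]
By \eqref{eq-bessel}, $\|A_1A_1^*\|_2^2\le L$. Next, $\|A_2^*A_2\|_2^2$ is the weight of a ring of four copies of $D\setminus\{a\}$, alternately reversed, in which consecutive copies are joined by $3,1,3,1$ edges. This graph is reduced and has two vertices joined by exactly one edge. Its weight is therefore at most $\omega$. So $\|T_D\|_2^2\le\sqrt{L\omega}$, and \eqref{eq-cut} gives \eqref{eq-goal}.

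\medskip\noindent{\bf Case 3.} Every non-cut vertex has degree four, and any two non-cut vertices are joined by an even number of edges.

Since $G$ is not a necklace, it has a cut vertex. Choose an end block $B$ in the block decomposition of $G$, and let $b$ be its unique cut vertex. The set $A=B\setminus\{b\}$ is connected and consists of non-cut vertices, and all its boundary edges end at $b$. Hence $A$ is a doubled path, possibly a single vertex, and $B$ is a necklace, say on $j$ vertices.

Fix $x_b=x$, and let $f(x)$ be the integral of the edge factors of $B$ over the variables in $A$. Then $f(x)$ is $\langle xx^*,\Phi^{j-1}(xx^*)\rangle$ or $\langle x\otimes x,\Psi^{j-1}(x\otimes x)\rangle$. Since $0\le\Phi,\Psi\le1$ and $\int|x^*y|^2d\nu(y)=1$,
\[
0\le f(x)\le\int|x^*y|^4d\nu(y)\le\Big(\int|x^*y|^6d\nu(y)\Big)^{1/2}.
\]
So $\int f^2d\nu\le L$. Define $g(x)$ in the same way from $G-A$. Then $W(G)=\int fg\,d\nu$. The integral $\int|g|^2d\nu$ is the weight of $G-A$ glued at $b$ to its reversed copy. This graph is reduced, since $b$ has degree at least two in $G-A$. It has a cut vertex, so it is not a necklace. Hence $|W(G)|\le\sqrt{L\omega}$.
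\end{proof}

\subsection{Centered words}

Let $Q_\alpha=P_\alpha-I/N$. A word is \emph{alternating} if it has length at least two and cyclically consecutive letters are different. Consider a family of $r$ alternating words, with total length $\ell$, with $s$ distinct letters, and with graph $G$. Let $H_i$ be the trace of the product of the $Q_\alpha$ along the $i$th word, and put
\[
W^0=N^s\bE[H_1\cdots H_r],\qquad\cK=N^s\kappa_r(H_1,\ldots,H_r).
\]

If $G$ is a necklace on $j$ vertices, then up to rotations of the words the family has one of the following types.
\begin{itemize}
\item[(P)] The $i$th word has the form $x\,a_1\cdots a_{l_i-1}\,y\,a_{l_i-1}\cdots a_1$ with $l_i\ge1$. The inner letters occur nowhere else, and the $2r$ ends $x,y$ are identified in pairs so that the words form a single ring. Here $j=\sum_il_i$. If $r=1$, then $x=y$.
\item[(O)] We have $j\ge3$ and $r=2$, and the words are $a_1\cdots a_j$ and $a_j\cdots a_1$.
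\item[(S)] We have $j\ge3$. The family consists of two copies of $a_1\cdots a_j$, or of the single word $a_1\cdots a_ja_1\cdots a_j$.
\end{itemize}
Indeed, for $j=2$ the families are $abab$ and $(ab,ab)$, both of type (P). Let $j\ge3$. If all edges run in one direction, we get (S). Otherwise, at each vertex the two passages either both go straight on or both turn back. We get (O) if they never turn back, and (P) if they do somewhere.

\begin{proposition}\label{Prop-centered}
If $G$ is not reduced, then $\cK=0$. If $G$ is reduced, then $|\cK-w|\le C_r2^\ell L$, where
\[
w=\begin{cases}0,&G\text{ is not a necklace},\\ K-2,&\text{the family is the single word }abab,\\ \phi_j-1,&\text{any other family of type (P)},\\ \phi_j,&\text{type (O)},\\ \psi_j,&\text{type (S)}.\end{cases}
\]
\end{proposition}

\begin{proof}
The graph has no loops. If it is disconnected, then $\cK=0$ by independence. If a letter occurs only once, then $W^0=\cK=0$, because $\bE Q_\alpha=0$. From now on, $G$ is reduced.

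\medskip\noindent{\bf Step 1.} We compare $W^0$ with $W(G)$. For a set $J$ of positions, give each position in $J$ a new letter of its own. Let $G^J$ be the resulting graph, with $s+d$ vertices and $q$ components. It has no loops. Since $I/N$ is the expectation of an independent projection,
\[
W^0=\sum_J(-1)^{|J|}N^{-d}W(G^J).
\]
Let $J\ne\emptyset$. Then $d\ge1$, as every letter occurs at least twice. The connected graph $G$ is recovered from $G^J$ by $d$ identifications of pairs of vertices, so $q\le d+1$.

If $q=d+1$, the identifications form a tree on the components. This tree has at least two leaves. In a leaf component, all vertices but one have degree at least four, so the component is non-trivial by Lemma \ref{Lem-trivial}. The term is therefore at most $N^{-d}K^2N^{q-2}=K^2/N$ in modulus.

If $q<d$, or if $q=d$ and some component is non-trivial, the term is at most $K/N$ in modulus.

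If $q=d$ and all components are trivial, the term is $\pm1$. Lemma \ref{Lem-trivial} gives $\ell\le2(s+d-q)=2s$, while $\ell\ge2s$ because $G$ is reduced. Hence all degrees in $G$ are four and all components of $G^J$ are doubled trees. So $G$ is a necklace. A closed walk on a tree must turn back, so the family has type (P).

By \eqref{eq-basic}, we conclude that $|W^0|\le2^\ell K$ always, and that $|W^0-W(G)|\le2^\ell L$ outside type (P). With Theorem \ref{Thm-graph}, this gives $W^0=w+O(2^\ell L)$ outside type (P).

\medskip\noindent{\bf Step 2.} For type (P) we compute exactly. For traceless $A$,
\[
N\bE[Q_1AQ_1]=(\Phi_0-1/N)A,\qquad N\bE[Q_1\Tr(Q_1A)]=\Phi_0A.
\]
Integrating the inner letters turns the $i$th word into $\langle Q_x,(\Phi_0-1/N)^{l_i-1}Q_y\rangle$, which is symmetric in $x,y$. Integrating the ends then gives
\[
W^0=\Tr\big[\Phi_0^r(\Phi_0-1/N)^{j-r}\big].
\]
We have $\Tr\Phi_0=N-1$, and $\Tr\Phi_0^i\le K$ for $i\ge2$. So $W^0=K-2+1/N$ if $(r,j)=(1,2)$, and $W^0=\phi_j-1+O(2^jK/N)$ otherwise.

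\medskip\noindent{\bf Step 3.} Express $\cK$ through moments. The partition of the $r$ words into one block gives $W^0$. For any other partition, split each block into connected subfamilies. This gives $q\ge2$ subfamilies, whose numbers of letters add up to at least $s+q-1$, since $G$ is connected. Each subfamily has either zero moment or a reduced graph. By Step 1, $N^s$ times the product of the moments is at most $2^\ell K^qN^{1-q}\le2^\ell K^2/N$ in modulus. Hence $|\cK-W^0|\le C_r2^\ell L$.
\end{proof}

\section{Expansion of spectral moments and cumulants}

\subsection{Proof of Theorem \ref{Thm-main}}\label{sec-thm1}

We work with the formal series
\[
F(t)=-\log\det(I-tM)=\sum_{p\ge1}\frac{t^p}p\Tr M^p.
\]
Estimates are coefficientwise, and $\langle v\rangle$ stands for $N^{-1}\sum_\alpha v_\alpha$.

\medskip\noindent{\bf Step 1.} We express $F$ through alternating words. The identity used is of Ihara-Bass type \cite{Bass}, and the centering follows the idea of Haagerup's treatment of the $R$-transform \cite{Haagerup}.

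For a parameter $\varepsilon$, define series $v_\alpha$ in $t$ without constant term by
\begin{align}\label{eq-v}
v_\alpha(1+\varepsilon v_\alpha)=t\tau_\alpha h_\varepsilon(1+v_\alpha),\qquad h_\varepsilon=1+\langle v\rangle,
\end{align}
and put $\tilde u_\alpha=v_\alpha/(1+\varepsilon v_\alpha)$. By recursion, $[t^q]v_\alpha$ and $[t^q]\tilde u_\alpha$ are universal polynomials in $\varepsilon$, $\tau_\alpha$ and the $\langle\tau^i\rangle$. They are divisible by $\tau_\alpha$ and homogeneous of degree $q$ in the weights. This gives the stated dependence of all constants below. At $\varepsilon=0$ we recover \eqref{eq-series}, with $v_\alpha=\tilde u_\alpha=u_\alpha$.

Now take $\varepsilon=1/N$ and $X_\alpha=\tilde u_\alpha Q_\alpha$. Then
\[
I+X_\alpha=\frac{I+v_\alpha P_\alpha}{1+\varepsilon v_\alpha},\qquad X_\alpha(I+X_\alpha)^{-1}=t\tau_\alpha h_\varepsilon P_\alpha-\varepsilon v_\alpha I.
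\]
Let $\mathbf B$ be the block matrix with blocks $\mathbf B_{\alpha\beta}=\mathbf 1_{\alpha\ne\beta}X_\beta$. The matrix $I-\mathbf B$ is $\mathrm{diag}(I+X_\alpha)$ minus the product of a column of identity blocks with the row $(X_1,\ldots,X_m)$. Hence
\begin{align*}
\det(I-\mathbf B)&=\det\Big(I-\sum_\alpha X_\alpha(I+X_\alpha)^{-1}\Big)\prod_\alpha\det(I+X_\alpha)\\
&=h_\varepsilon^N\det(I-tM)\prod_\alpha\frac{1+v_\alpha}{(1+\varepsilon v_\alpha)^N}.
\end{align*}
Taking logarithms, we obtain $F(t)=N\Omega(t,1/N)+Z(t)$, where
\begin{align*}
\Omega(t,\varepsilon)&=\log h_\varepsilon+\big\langle\log(1+v)-\varepsilon^{-1}\log(1+\varepsilon v)\big\rangle,\\
Z(t)&=\sum_{\ell\ge2}\frac1\ell\sum_{(\alpha_1,\ldots,\alpha_\ell)\text{ alternating}}\tilde u_{\alpha_1}\cdots\tilde u_{\alpha_\ell}\Tr(Q_{\alpha_1}\cdots Q_{\alpha_\ell}).
\end{align*}

\medskip\noindent{\bf Step 2.} We expand $\Omega$ in $\varepsilon$. Let a prime denote either $t\partial_t$ or $\partial_\varepsilon$, evaluated at $\varepsilon=0$. From \eqref{eq-v},
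\[
\frac{v_\alpha'}{1+u_\alpha}=u_\alpha\Big(\frac{t'}t+\frac{h_\varepsilon'}h\Big)-\varepsilon'u_\alpha^2.
\]
Since $\langle u\rangle=h-1$ and $\langle v'\rangle=h_\varepsilon'$, this gives
\[
\Omega'=\frac{h_\varepsilon'}h+\Big\langle\frac{v'}{1+u}-v'+\frac{\varepsilon'u^2}2\Big\rangle=(h-1)\frac{t'}t-\frac{\varepsilon'}2\theta(t,t).
\]
Consequently,
\begin{align}\label{eq-det}
N\Omega(t,1/N)=N\sum_{p\ge1}\frac{\beta_p}pt^p-\frac12\theta(t,t)+O(1/N).
\end{align}

\medskip\noindent{\bf Step 3.} A \emph{pattern} is a family of $r$ alternating words up to renaming of the letters. Write $\ell_i$ for the length of its $i$th word $\alpha^i$, and $s$ for its number of letters. By multilinearity,
\begin{align}\label{eq-patterns}
\kappa_r(Z(t_1),\ldots,Z(t_r))=\sum_{\text{patterns}}\frac{\cK}{\ell_1\cdots\ell_r}\cdot\frac1{N^s}\sum_\varphi\prod_{i=1}^r\prod_{q=1}^{\ell_i}\tilde u_{\varphi(\alpha^i_q)}(t_i),
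\end{align}
where $\varphi$ runs over the injective maps from the letters to $\{1,\ldots,m\}$. Only patterns with $\ell_i\le p_i$ contribute to the coefficient of $t_1^{p_1}\cdots t_r^{p_r}$. This coefficient of the normalized sum over $\varphi$ is $O(1)$. It changes by $O(1/N)$ if we replace $\tilde u$ by $u$ and admit all maps $\varphi$. As $|w|\le K$ and $K/N\le L$, Proposition \ref{Prop-centered} allows us to make these changes, and to replace $\cK$ by $w$, at a total cost $O(L)$.

Only necklaces remain. Each letter occurs twice, and a letter occurring in the words $i$ and $i'$ contributes $\theta_{ii'}$. We now count the patterns.

Let $r=1$, so that the length is $2j$. For $j=2$ there is one pattern, contributing $(K-2)\theta_{11}^2/4$. For $j\ge3$, there is one pattern of type (S). There are $j$ patterns of type (P), one for each pair of opposite positions chosen as the ends. Together they contribute $(\psi_j+j(\phi_j-1))\theta_{11}^j/(2j)$. Adding \eqref{eq-det} gives $\Lambda_1$.

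Let $r\ge2$, so that $\Omega$ plays no role. In type (P), we have $\ell_i=2l_i$, and there are $l_i$ choices for the ends of the $i$th word. To join the words into a ring, choose a permutation $\sigma$ with one cycle and an outgoing end in each word. Every matching of the ends into one ring arises twice in this way. The total contribution of type (P) is
\[
\sum_{l_1,\ldots,l_r\ge1}\Big(\prod_i\frac{l_i}{2l_i}\Big)\,2^{r-1}\sum_\sigma\prod_i\theta_{i\sigma(i)}\theta_{ii}^{l_i-1}\ \Tr\Phi_0^{l_1+\cdots+l_r},
\]
which is the first term of $\Lambda_r$. For $r=2$ and each $j\ge3$, there are also $j$ patterns of type (O) and $j$ of type (S). They contribute $(\phi_j+\psi_j)\theta_{12}^j/j$. This proves \eqref{eq-main}. \qed

\begin{remark}\label{Rem-sharp}
Let $r=1$, $p=6$ and $\tau_\alpha\equiv1$, with $c_N$ bounded. All graphs $G^J$ are then connected. So every error above is $O(K/N)$, except for the weights of the reduced graphs that are not necklaces. The only such pattern of length at most six is $121212$, whose weight is $L$. Hence
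\[
\bE\Tr M^6-6[t_1^6]\Lambda_1=c_N^2L+O(K/N)=\big(c_N^2+O(1/K)\big)L.
\]
\end{remark}

\subsection{Proof of Theorem \ref{Thm-main2}}\label{sec-thm2}

For unit weights, $u_\alpha=u$ solves $u=t(1+u)(1+c_Nu)$. With $\zeta=\sqrt{c_N}\,u$, we have $\theta_{ij}=\zeta(t_i)\zeta(t_j)$ and
\[
1-t(1+c_N+2\sqrt{c_N}\cos\vartheta)=\frac tu(1-2\zeta\cos\vartheta+\zeta^2).
\]
Hence, for small $t$, the function $f_t(x)=-\log(1-tx)$ has $a_j(f_t)=\zeta^j/j$ for $j\ge1$. In $\cZ(f_t)$, the coefficient of $\tilde g_i^2-1$ is therefore $\frac12\zeta^2\lambda_i/(1-\zeta^2\lambda_i)$. The $r$th cumulant of $\tilde g_i^2$ is $2^{r-1}(r-1)!$. It follows that $\kappa_r(\cZ(f_{t_1}),\ldots,\cZ(f_{t_r}))=\Lambda_r$ for $r\ge2$, and that $b(f_{t_1})$ is $\Lambda_1$ without its first sum. Comparing coefficients, we see that for monomials the claim is \eqref{eq-main}.

Next, we follow the dependence of the constant on $p$. Equation \eqref{eq-v} becomes $v(1+\varepsilon v)=t(1+c_Nv)(1+v)$. So $\tilde u$ and $\Omega$ are analytic and bounded for $|t|\le t_0(C_0)$ and $|\varepsilon|\le1$. The normalized sum over $\varphi$ in \eqref{eq-patterns} equals
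\[
N^{-s}m(m-1)\cdots(m-s+1)\prod_i\tilde u(t_i)^{\ell_i}.
\]
Its prefactor differs from $c_N^s$ by at most $s^2c_N^{s-1}/N$. By Cauchy's estimates and Proposition \ref{Prop-centered}, the error from \eqref{eq-det} and from each pattern is at most $C_1^pL$, with $C_1=C_1(r,C_0)$. There are at most $p^rB_p$ patterns, where $B_p$ is the Bell number. So \eqref{eq-main} holds with $C=C_2^pB_p$, where $C_2=C_2(r,C_0)$.

Finally, expand each $f_i$ in its Taylor series. Constants contribute nothing, since $\cN(1)=\cZ(1)=0$. Both cumulants pass to the limit, because $\|M\|\le m$ and the Taylor series converge locally uniformly with all derivatives. The total error is at most
\[
LA^r\sum_{p\ge0}\frac{(rAC_2)^pB_p}{p!}=LA^r\exp\big(e^{rAC_2}-1\big).
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{Coro1}}\label{sec-cor1}

We first verify \eqref{eq-KL}--\eqref{eq-psi}. The operators $\Phi$ and $\Psi$ are $k$th tensor powers and $L$ is a $k$th power, so it suffices to take $k=1$. For diagonal $A$ we have $\Phi(A)=(\Tr A)I/n$. For $a\ne b$, independence and centering give
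\begin{gather*}
\Phi(e_ae_b^*)=\frac{e_ae_b^*+\varrho\,e_be_a^*}n,\qquad\Psi(e_a\otimes e_b)=\frac{e_a\otimes e_b+e_b\otimes e_a}n,\\
\Psi(e_a\otimes e_a)=\frac{1-\varrho}n\,e_a\otimes e_a+\frac\varrho n\sum_{i=1}^ne_i\otimes e_i.
\end{gather*}
Reading off the eigenvalues yields \eqref{eq-phi}, \eqref{eq-psi} and the value of $K$. Also, $nY_1^*Y_2$ is a sum of $n$ independent centered variables of modulus one. Its sixth absolute moment is at most the number of six-tuples of indices in which no index occurs exactly once. This number is $15n(n-1)(n-2)+25n(n-1)+n\le15n^3$. Hence $L\le15/n$.

Now let $n\ge16$ and $n^k\to\infty$. Then $L\to0$ and $\|\Phi_0\|\le2/n$. The polynomial $\Gamma_j$ has bounded coefficients and $a_i(\Gamma_j)=\mathbf 1_{i=j}$. So Theorem \ref{Thm-main2} gives the mean and the variance. Write \eqref{eq-phi} as $\phi_j=(1+x_j)^k$. We have $x_j\asymp n^{2-j}$, $\psi_j\le(1+C_jn^{2-j})^k$ and $\sigma_j^2\ge\phi_j/2\ge1/2$. This proves the criterion for bounded variance.

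For the Gaussian limit, it suffices by Theorem \ref{Thm-main2} to consider the variables $\cZ(\Gamma_j)/\sigma_j$. We must show that their mixed covariances and their cumulants of order $r\ge3$ tend to zero. These vanish unless all indices are even, say $2l_1,\ldots,2l_r$. In that case they are bounded by a constant times
\begin{align}\label{eq-ratio}
\frac{\Tr\Phi_0^{l_1+\cdots+l_r}}{\sqrt{\phi_{2l_1}\cdots\phi_{2l_r}}}.
\end{align}
Note that $\max(n,\phi_j)\to\infty$ for each $j$, since $k\to\infty$ along any subsequence with bounded $n$.

If $r\ge3$, the numerator is at most $(2/n)\sqrt{\phi_{2l_1}\phi_{2l_2}}$. So \eqref{eq-ratio} is at most $2/(n\sqrt{\phi_{2l_3}})$, which tends to zero.

If $r=2$ and $l_1<l_2$, put $j=2l_1$. The numerator is at most $\phi_{j+1}-1\le(2/n)\phi_j$. Moreover, $x_{j+1}\le x_j/8$ and $x_j\le2$, which gives $1+x_{j+1}\le(1+x_j)^{1/4}$. Thus \eqref{eq-ratio} is at most $\min(2\phi_j^{1/2}/n,\ \phi_j^{-1/4})$, which also tends to zero. \qed

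\subsection{Proof of Corollary \ref{Coro2}}\label{sec-cor2}

We have $K\ge(3/2)^k\to\infty$, and we claim that
\begin{align}\label{eq-small}
\phi_3+\psi_3+L=o(K).
\end{align}
Each of $\phi_3/K$, $\psi_3/K$ and $L/K$ is the $k$th power of its value at $k=1$. For $k=1$ and $(n,\varrho)\ne(2,1)$, both $\Phi$ and $\Psi$ have an eigenvalue in $(0,1)$, so the first two ratios are less than one. So is the third: $L=K$ would force $|Y_1^*Y_2|\in\{0,1\}$ and hence $\gamma=n$, which is false. As $n\to\infty$, the three ratios for $k=1$ have limits at most $1/2$. They are thus bounded away from one, and \eqref{eq-small} follows.

By Theorem \ref{Thm-main} and \eqref{eq-small}, the bias $\bE\Tr M^p-N\beta_p$ and the covariances of the traces equal $K$ times the quantities in part 1, up to $o(K)$. All higher cumulants are $O(K)$. Since $K\to\infty$, part 1 follows. In the same way, Theorem \ref{Thm-main2} proves part 2 for functions of exponential type.

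To reach all Schwartz functions, we follow the strategy of \cite{Shcherbina} and combine a dense class with an a priori bound. Let $R=(M-z)^{-1}$, where $\eta=\im z>0$. Let $s=s(z)$ now denote the Stieltjes transform of $\mu_{c_N}$, so that $1/s=c_N/(1+s)-z$. We write $X\lesssim X'$ if $X\le C(1+|z|+\eta^{-1})^aX'$, with an absolute integer $a$ and $C=C(C_0)$.

\begin{lemma}\label{Lem-resolvent}
For i.i.d.\ isotropic unit vectors, $\tau_\alpha\equiv1$ and $c_N\le C_0$, we have $|\bE\Tr R-Ns|\lesssim K$ and $\Var\Tr R\lesssim K$.
\end{lemma}

\begin{proof}
Let $R_1$ and $R_{12}$ be the resolvents of $M-P_1$ and $M-P_1-P_2$. Put $q=Y_1^*R_1Y_1$, and $g(x)=x^*(\bE R_1)x$ for unit $x$. Each $w\in\{q,g(x),s\}$ is the Stieltjes transform of a probability measure on $[0,\infty)$. So $|w|\le1/\eta$ and $\im(zw)\ge0$, whence $|1+w|^{-1}\le|z|/\eta$.

\medskip\noindent{\bf Step 1.} For a deterministic matrix $A$,
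\[
N^2\bE|Y_1^*AY_2|^4=\Tr\big[\Psi(A\otimes A)\Psi(A\otimes A)^*\big]\le\|A\|^4K.
\]
The Efron-Stein inequality conditionally on $Y_1$, and the rank-one resolvent formula, give
\begin{align}\label{eq-ES}
\bE|q-g(Y_1)|^2\lesssim m\,\bE\big[|Y_1^*R_{12}Y_2|^2|Y_2^*R_{12}Y_1|^2\big]\lesssim K/N.
\end{align}
Put $\Sigma=c_N\int xx^*(1+g(x))^{-1}d\nu(x)$. We have
\begin{align}\label{eq-SD}
I+z\bE R=m\,\bE\frac{P_1R_1}{1+q}=\Sigma\,\bE R_1+\mathcal E,
\end{align}
where $\mathcal E$ is defined by the last equality. Test $\mathcal E$ against a matrix $A$, and use \eqref{eq-ES} and $\bE|Y_1^*R_1AY_1|^2\le\|A\|_2^2/(N\eta^2)$. This gives $\|\mathcal E\|_2\lesssim\sqrt K$. Also $\|R-R_1\|_2\le2/\eta$, as the difference has rank at most one. Since $\im\Sigma\le0$, the matrix $S=(\Sigma-z)^{-1}$ has norm at most $1/\eta$. Therefore $\tilde g(x)=x^*Sx$ satisfies
\begin{align}\label{eq-gg}
\|g-\tilde g\|_{L^2(\nu)}\le\|\bE R_1-S\|_2\lesssim\sqrt K.
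\end{align}

\medskip\noindent{\bf Step 2.} We compare $g$ with $s$ by the standard contraction argument with imaginary parts; compare \cite{LC}. For unit $y$,
\begin{align*}
\tilde g(y)-s&=\frac{c_Ns}{1+s}\int(y^*Sx)(x^*y)\frac{g(x)-s}{1+g(x)}\,d\nu(x),\\
\im\tilde g(y)&=\eta\|S^*y\|^2+c_N\int|y^*Sx|^2\frac{\im g(x)}{|1+g(x)|^2}\,d\nu(x).
\end{align*}
Let $\Delta(w)=|w-s|/\sqrt{\im w}$ and $\delta=c_N|s|^2/|1+s|^2$. The Cauchy-Schwarz inequality yields
\[
\Delta(\tilde g(y))^2\le\delta\int|x^*y|^2\Delta(g(x))^2\,d\nu(x).
\]
Integrating in $y$, we get $\|\Delta(\tilde g)\|_{L^2(\nu)}\le\sqrt\delta\,\|\Delta(g)\|_{L^2(\nu)}$. The equation for $s$ gives $1-\delta=\eta|s|^2/\im s\ge\eta|s|\gtrsim1$.

Next, $\im\tilde g\ge\eta\|\Sigma-z\|^{-2}\gtrsim1$. By Jensen's inequality and $\bE(M-P_1)^2\le(c_N+c_N^2)I$, we also have $\im g(y)\ge\eta/\bE\|(M-P_1-z)y\|^2\gtrsim1$. Hence $|\Delta(g)-\Delta(\tilde g)|\lesssim|g-\tilde g|$. By \eqref{eq-gg}, $(1-\sqrt\delta)\|\Delta(g)\|_{L^2(\nu)}\lesssim\sqrt K$. Together with \eqref{eq-ES}, this proves
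\begin{align}\label{eq-qs}
\bE|q-s|^2\lesssim K/N.
\end{align}

\medskip\noindent{\bf Step 3.} By Cauchy's formula, \eqref{eq-qs} also holds for the derivatives in $z$. Since $\Tr R-\Tr R_1=-q'/(1+q)$, the Efron-Stein inequality gives
\[
\Var\Tr R\le m\,\bE\Big|\frac{q'}{1+q}-\frac{s'}{1+s}\Big|^2\lesssim K.
\]
Put $\hat s=N^{-1}\bE\Tr R$, so that $|\bE q-\hat s|\lesssim1/N$. The trace of \eqref{eq-SD} reads $1+z\hat s=c_N-c_N\bE(1+q)^{-1}$. Expanding around $q=s$ and using \eqref{eq-qs}, we find
\[
\Big|z-\frac{c_N}{(1+s)^2}\Big|\,|\hat s-s|\lesssim\frac KN.
\]
The first factor equals $|s|^{-1}|1-c_Ns^2/(1+s)^2|\ge\eta(1-\delta)\gtrsim1$. The lemma follows.
\end{proof}

Insert Lemma \ref{Lem-resolvent} into the Helffer-Sj\"ostrand formula, with an almost analytic extension of order $a$ supported in $|\im z|\le1$. For every Schwartz function $f$, we obtain
\begin{align}\label{eq-apriori}
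|\bE\cN(f)|\le CK\|f\|_*,\qquad\Var\cN(f)\le CK\|f\|_*^2,
\end{align}
where $\|f\|_*=\sum_{i\le a+1}\int(1+|x|)^a|f^{(i)}(x)|\,dx$.

A real Schwartz function $f$ is a limit, in the Schwartz topology, of real functions $f_l$ with smooth compactly supported Fourier transforms. These have exponential type, so part 2 holds for them. By \eqref{eq-apriori}, both $K^{-1}\cN(f-f_l)$ and the centered version of $K^{-1/2}\cN(f-f_l)$ tend to zero in $L^2$ as $l\to\infty$, uniformly in $n$ and $k$. Since $a_j^\infty(f_l)\to a_j^\infty(f)$, part 2 holds for $f$. \qed

\end{document}
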